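# Learning the Dirichlet Boundary of a Monotone Nonlinear Diffusion: The Optimal Guarantee without Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for saliency detection learn their Dirichlet boundary by choosing seeds that maximize the sum of the solution, possibly minus a penalty per seed. The usual guarantee rests on submodularity, which can fail when the seed scores differ or the equation is nonlinear. This paper determines what can be guaranteed instead. We treat every continuous diffusion operator on a finite domain that conserves mass and preserves order, with uniform linear dissipation and arbitrary guidance and seed scores. The graph p-Laplacian and smoothed graph total variation are examples. With polynomially many PDE solves, a randomized algorithm finds at most $n$ seeds that attain, in expectation, a fraction $n/(n+k)-\varepsilon$ of the value of the best $k$ seeds. If the number of seeds is unrestricted and some seed set has gain $G$ and penalty $w\le G$, it attains expected penalized gain $(\sqrt G-\sqrt w)^2$, up to an arbitrarily small error. Both bounds are optimal for this class unless NP = RP. The hardness holds on weighted graphs for one fixed piecewise linear flux law, with equal seed scores.

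## 1. Introduction

Many vision methods fix the values of a few image elements, called seeds, and extend them to the whole image by a partial differential equation (PDE). Work on learning such models has followed two lines. The first learns the equation, as in the nonlinear PDEs that are trained by optimal control in [16]. The second learns the boundary. Kim et al. [13] showed that the temperature produced by equal heat sources in a linear diffusion is submodular, so greedy selection is a $(1-1/e)$-approximation [19]. Similar theorems hold for other linear models [5, 1].

Liu, Cao, Lin and Shan [15] joined the two lines in their Linear Elliptic System with Dirichlet boundary (LESD). A guidance map enters the equation and also assigns each seed its own score. The seeds maximize either the total saliency $L$ or a penalized total $\hat L$. Their detector uses $\hat L$, for which they have no guarantee, and they propose extending the technique to richer models.

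Submodularity cannot support such an extension. Already for LESD with unequal scores, greedy selection can be arbitrarily bad (Section 2.2). The linear unpenalized problem does have a $(1/2-\varepsilon)$-approximation, because it is an assortment problem for a Markov chain [9, 23]. That reduction relies on the linear structure. The basic question is therefore how well the boundary of a nonlinear diffusion can be learned.

### 1.1. Paper Contributions

We answer this question for monotone conservative diffusions with uniform dissipation. With $\alpha$ times as many seeds as a comparison set, the submodular guarantee $1-e^{-\alpha}$ is replaced by exactly $\alpha/(1+\alpha)$.

- We split the gain of a pruned seed set into the currents emitted by its seeds, and show that each current can only decrease when seeds are added (Theorem 1). This property takes the place of submodularity.
- We give a randomized algorithm that achieves the ratio $\alpha/(1+\alpha)-\varepsilon$ with polynomially many PDE solves, however nonlinear the equation is. It also yields a square-root guarantee for $\hat L$ (Theorem 2 and Corollary 3).
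- We prove that, unless NP = RP, these guarantees cannot be improved for the class at any fixed budget ratio or penalty level. One flux law on weighted graphs suffices (Theorem 4 and Corollary 5).

### 1.2. Notations

Calligraphic letters denote sets. The finite set $\mathcal V$ consists of the image elements, and $\mathcal F\subseteq\mathcal V$ is a set of $N$ candidate seeds. Inequalities between vectors in $\mathbb R^{\mathcal V}$ are pointwise. We write $t_+=\max(t,0)$ and $\mathcal S+p=\mathcal S\cup\{p\}$. All proofs are in the supplemental material at the end.

## 2. Saliency Diffusion Using Nonlinear PDE Systems

This section defines the systems and the learning objectives, and then states the structural theorem.

### 2.1. Monotone Conservative Systems

Let $D:\mathbb R^{\mathcal V}\to\mathbb R^{\mathcal V}$ be continuous. We read $(Df)_p$ as the net flux leaving $p$, and assume two properties.

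- **(C) Conservation.** $\sum_p(Df)_p=0$ for every $f$.
- **(M) Monotonicity.** If $f\le f'$ and $f_p=f'_p$, then $(Df)_p\ge(Df')_p$.

Let $g\ge0$ be a guidance map with weight $\lambda\ge0$, and let $z\ge0$ be the conductance from each node to the environment. As in [15], $\lambda$ and $z$ are the same at all nodes. Assume $\mu=\lambda+z>0$, and put
$$Af=Df+\mu f-\lambda g .$$
Each candidate $p$ has a score $s_p$. For $\mathcal S\subseteq\mathcal F$, the saliency map $f_{\mathcal S}$ is the solution of
$$(Af)_p=0\quad(p\notin\mathcal S),\qquad f_p=s_p\quad(p\in\mathcal S).\tag{1}$$

The main examples are graph diffusions
$$(Df)_p=\sum_q k_{pq}\,\varphi(f_p-f_q),\tag{2}$$
with conductances $k_{pq}=k_{qp}\ge0$ and an odd, continuous, nondecreasing *flux law* $\varphi$. The law $\varphi(t)=t$ gives LESD. Powers $|t|^\gamma\operatorname{sgn}t$ with $\gamma>0$ give the p-Laplacians, and $t/\sqrt{t^2+\delta^2}$ gives smoothed graph total variation. The two properties also hold for laws that vary from edge to edge, for porous medium fluxes, and for conservative upwind transport. They do not hold in general for the Perona–Malik law, which is not monotone.

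### 2.2. Learning Objectives

Given penalties $w_p\ge0$, define
$$L(\mathcal S)=\sum_p(f_{\mathcal S})_p,\qquad w(\mathcal S)=\sum_{p\in\mathcal S}w_p,\qquad \hat L=L-w .$$
The task is to maximize $L$ or $\hat L$ over sets of at most $n$ candidates. We work with the *gains*
$$G(\mathcal S)=L(\mathcal S)-L(\emptyset),\qquad \hat G=G-w .$$
Since $L(\emptyset)=\lambda\sum_pg_p/\mu\ge0$, a ratio for $G$ implies the same ratio for $L$.

Theorem 1 of [15] asserts monotone submodularity for arbitrary nonnegative scores. Some restriction on the scores is needed, as the following linear version of [23, Example 1] shows.

Take $\lambda=0$, $\mu=1$ and $K\ge2$. Join a center to $M$ leaves with conductance 1, and to $n$ further nodes with conductance $K$. The candidates are these $n$ nodes with score 1, the center with score $4K/M$, and $n$ isolated nodes with score 2. As $M\to\infty$, the center alone gains $2K$, and $j$ of the attached candidates gain $j(K+1)$. Once the center is clamped, an attached candidate adds at most 1. Greedy selection therefore takes the center and then isolated nodes. Its ratio is at most $(2K+2n)/(n(K+1))$, which tends to $2/n$ as $K\to\infty$.

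### 2.3. Theoretical Analysis

The current emitted by a seed $p\in\mathcal S$ is $(Af_{\mathcal S})_p$. To *prune* $\mathcal S$, repeatedly delete a seed with negative current and solve (1) again, until no such seed remains. This takes at most $|\mathcal S|+1$ solves. Let $P(\mathcal S)$ be the remaining set, and define
$$I(\mathcal S)=G(P(\mathcal S)),\qquad y_p(\mathcal S)=(Af_{P(\mathcal S)})_p/\mu .$$

**Theorem 1.** *Under the assumptions of Section 2.1, system (1) has a unique solution, and $I$ and $y$ do not depend on the order of pruning. For $\mathcal S\subseteq\mathcal T\subseteq\mathcal F$:*

*(a) $G(\mathcal S)\le I(\mathcal S)\le I(\mathcal T)$;*

*(b) $I(\mathcal S)=\sum_{p\in\mathcal S}y_p(\mathcal S)$;*

*(c) $0\le y_p(\mathcal T)\le y_p(\mathcal S)$ for all $p\in\mathcal S$.*

In the language of cost sharing [18], the currents are cross-monotone shares of the monotone function $I$.

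## 3. Learning the Boundary from Seed Currents

This section turns Theorem 1 into an algorithm.

### 3.1. Scoring Candidates

Define the *bid* of a candidate by
$$b_p(\mathcal S)=y_p(\mathcal S+p)\quad(p\notin\mathcal S),\qquad b_p(\mathcal S)=0\quad(p\in\mathcal S).$$
The bid counts all the current that $p$ would emit, including current taken from existing seeds. Unlike marginal gains, bids always decrease as $\mathcal S$ grows. Let
$$B=\max_pb_p(\emptyset)=\max_pG(\{p\})_+$$
be the best gain of a single seed.

### 3.2. Optimizing Saliency Seeds

The algorithm draws seeds independently from a distribution, and shifts that distribution toward candidates whose bids exceed their scaled penalties.

> **Algorithm 1. Boundary learning from seed currents**
>
> **Input:** the system, penalties $w$, a budget $n\ge1$, and parameters $\alpha>0$, $0<\varepsilon<1$.
>
> 1. If $B=0$, return $\emptyset$. Otherwise put $\eta=\varepsilon/2$ and $T=\lceil n\eta^{-2}\ln(N+1)\rceil$.
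> 2. The actions are a blank and the candidates with $(1+\alpha)w_p\le b_p(\emptyset)$. Give each action weight 1.
> 3. For $t=1,\dots,T$:
>    - Normalize the weights to a distribution $\pi^t$, and draw $n$ actions from it independently. Let $\mathcal S_t$ be the set of candidates drawn.
>    - Give the blank payoff 0, and give candidate $p$ payoff $v_p^t=b_p(\mathcal S_t)-(1+\alpha)w_p$.
>    - Multiply the weight of each action $p$ by $1+\eta v^t_p/B$.
> 4. Return the set with the largest $\hat G$ among $\emptyset,P(\mathcal S_1),\dots,P(\mathcal S_T)$.

**Theorem 2.** *Under the assumptions of Section 2.1, Algorithm 1 performs $O(nN\varepsilon^{-2}\log(N+1))$ prunings and returns a set $\mathcal S$ with $|\mathcal S|\le n$. For every $\mathcal O\subseteq\mathcal F$ with $\alpha|\mathcal O|\le n$ and $G(\mathcal O)\ge0$,*
$$\mathbb E\,\hat G(\mathcal S)\ \ge\ \frac{\alpha}{1+\alpha}\,G(\mathcal O)-\alpha\,w(\mathcal O)-\varepsilon\,\bigl(G(\mathcal O)+B\bigr).\tag{3}$$

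**Corollary 3.** *Under the same assumptions, the following are achieved with a number of solves polynomial in $n$, $N$ and $1/\varepsilon$.*

*(a) For any $k\ge1$, one can find a set $\mathcal S$ of at most $n$ seeds with*
$$\mathbb E\,G(\mathcal S)\ge\Bigl(\frac n{n+k}-2\varepsilon\Bigr)\max_{|\mathcal O|\le k}G(\mathcal O).$$

*(b) If the number of seeds is unrestricted, one can find $\mathcal S$ such that, for every $\mathcal O$ with $w(\mathcal O)\le G(\mathcal O)$,*
$$\mathbb E\,\hat G(\mathcal S)\ge\Bigl(\sqrt{G(\mathcal O)}-\sqrt{w(\mathcal O)}\Bigr)^2-2\varepsilon\bigl(G(\mathcal O)+B\bigr).$$

Taking $k=n$ in (a) gives a ratio arbitrarily close to $1/2$.

These statements count exact solves of (1). For (2), a solve is a strongly convex minimization. If $\varphi$ is piecewise linear and the data are rational, it is a convex quadratic program. It can then be done exactly in polynomial time [14], and the whole algorithm runs in randomized polynomial time.

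## 4. Discussions

### 4.1. Comparison to Existing Guarantees

The table compares guarantees relative to a set with gain $G$ and penalty $w\le G$, omitting $\varepsilon$.

| Setting | Monotone submodular gain | Systems of Section 2.1 |
|---|---|---|
| $\alpha$ times the budget, no penalty | $(1-e^{-\alpha})G$ [19] | $\frac{\alpha}{1+\alpha}G$ |
| Same budget, with penalty | $(1-1/e)G-w$ [11] | $G/2-w$ |
| No budget, with penalty | $G-w-w\ln(G/w)$ [12] | $(\sqrt G-\sqrt w)^2$ |

The closest earlier results concern assortment optimization. For LESD, $G(\mathcal S)$ is the total expected reward of killed random walks stopped on $\mathcal S$, with rewards $s-f_\emptyset$. Désir et al. [9] gave a $(1/2-\varepsilon)$-approximation for this kind of problem and proved APX-hardness for general chains. Udwani [23] obtained the same ratio for functions with a submodular order, and a matching lower bound for value oracles. Theorem 2 needs neither a Markov chain nor such an order. Our lower bound concerns explicitly given diffusions, and covers all budgets and penalties at once.

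Uniform dissipation is what identifies $L$ with the total current. If $\mu$ varies between nodes, the same proofs apply to the weighted total $\sum_p\mu_pf_p$. We make no claim for the unweighted total in that case.

### 4.2. Sources of the Techniques

The link between conservation, order and $\ell^1$ contraction is due to Crandall and Tartar [8]. Pruning is a nonlinear form of Chandrasekaran's method for complementarity problems [6]. The analysis of Algorithm 1 follows the pattern of Vetta's utility games [24] and their no-regret version [4], with Theorem 1 replacing submodular welfare. Related equilibrium lotteries appear in committee selection [7], and scaled penalties appear in [20].

The reduction uses Feige's partition systems [10] and a tupling step similar to fortification [17]. Its network exploits a fact known for double auctions: clearing a market at one price can trade less than matching buyers and sellers at separate prices [21].

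## 5. Hardness Results

Fix the flux law
$$\varphi_*(t)=\operatorname{sgn}(t)\min\{1,(2|t|-1)_+\}.$$
It ignores small differences and saturates on large ones.

**Theorem 4.** *For every $\varepsilon>0$ there is a score $s>0$ with the following property. Consider diffusion (2) on a graph with rational conductances, with $\varphi=\varphi_*$, $\lambda=0$, $\mu=1$, and all candidate scores equal to $s$. Given the graph, $\mathcal F$, an integer $k\ge1$ and a number $\Lambda>0$, it is NP-hard to distinguish the following cases.*

- *YES: some set of $k$ candidates has gain at least $\Lambda$.*
- *NO: every $\mathcal S\subseteq\mathcal F$, of any size, satisfies*
$$G(\mathcal S)\le\Bigl(\frac{|\mathcal S|}{k+|\mathcal S|}+\varepsilon\Bigr)\Lambda .$$

*In both cases all gains are at most $2\Lambda$.*

The mechanism is as follows. Every seed supplies current of $m$ grades, and grade $i$ can fill pools $1,\dots,i$. The routes to pool $i$ are wide, while the routes to lower pools are narrow.

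Suppose $\beta k$ seeds spread their current evenly. The narrow routes then suffice, so the high grades occupy the low pools and shut out the low grades. The fraction $a$ of filled pools satisfies $\beta(1-a)=a$, that is, $a=\beta/(1+\beta)$. If instead $k$ seeds concentrate their current, the narrow routes saturate and every grade fills its own pool. A Label Cover instance hides whether concentration is possible.

**Corollary 5.** *Fix $\alpha\in(0,\infty]$, a rational $\tau\in[0,1)$, and $\varepsilon>0$. Consider the systems of Theorem 4 with penalty $\tau\Lambda/k$ per seed. Unless NP = RP, no randomized polynomial-time algorithm can, whenever some $k$ candidates have gain at least $\Lambda$, return at most $\alpha k$ seeds with*
$$\mathbb E\,\hat G\ge\Bigl(\sup_{0\le\beta\le\alpha}\Bigl\{\frac\beta{1+\beta}-\tau\beta\Bigr\}+\varepsilon\Bigr)\Lambda .$$

Here $\beta$ is finite, and $\alpha=\infty$ means that there is no budget. The supremum is the guarantee (3) with its parameter optimized. For $\tau=0$ and finite $\alpha$ it equals $\alpha/(1+\alpha)$, and for $\alpha=\infty$ it equals $(1-\sqrt\tau)^2$. Thus both parts of Corollary 3 are optimal.

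## 6. Conclusions

For diffusions with uniform dissipation, conservation and monotonicity suffice to learn a Dirichlet boundary with a guarantee. Unless NP = RP, the best ratio for this class is $1/2$, the best trade-off with the budget is $\alpha/(1+\alpha)$, and the penalized objective obeys a square-root law. Better ratios remain possible for particular laws or particular image graphs. The results concern the optimization objectives, and their effect on detection accuracy has not been tested.

## References

[1] J. D. Allagan, K. Pereyra, W. A. Massey. Discounted hitting domination on graphs with submodularity, complexity and exact algorithms. arXiv:2609.31535, 2026.

[2] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

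[4] A. Blum, M. Hajiaghayi, K. Ligett, A. Roth. Regret minimization and the price of total anarchy. *STOC*, 2008.

[5] Z. M. Boyd, N. Fraiman, J. L. Marzuola, P. J. Mucha, B. Osting. Targeting influence in a harmonic opinion model. arXiv:2407.00213, 2024.

[6] R. Chandrasekaran. A special case of the complementary pivot problem. *Opsearch*, 1970.

[7] Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. *EC*, 2019.

[8] M. G. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 1980.

[9] A. Désir, V. Goyal, D. Segev, C. Ye. Constrained assortment optimization under the Markov chain-based choice model. *Management Science*, 2020.

[10] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[11] C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. *ICML*, 2019.

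[12] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, X. Xiao. Unconstrained submodular maximization with modular costs: tight approximation and application to profit maximization. *PVLDB*, 2021.

[13] G. Kim, E. P. Xing, L. Fei-Fei, T. Kanade. Distributed cosegmentation via submodular optimization on anisotropic diffusion. *ICCV*, 2011.

[14] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.

[15] R. Liu, J. Cao, Z. Lin, S. Shan. Adaptive partial differential equation learning for visual saliency detection. *CVPR*, 2014.

[16] R. Liu, Z. Lin, W. Zhang, Z. Su. Learning PDEs for image restoration via optimal control. *ECCV*, 2010.

[17] D. Moshkovitz. Parallel repetition from fortification. *FOCS*, 2014.

[18] H. Moulin, S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory*, 2001.

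[19] G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.

[20] S. M. Nikolakaki, A. Ene, E. Terzi. An efficient framework for balancing submodularity and cost. *KDD*, 2021.

[21] J. Niu, S. Parsons. Maximizing matching in double-sided auctions. *AAMAS*, 2013.

[22] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[23] R. Udwani. Submodular order functions and assortment optimization. arXiv:2107.02743, 2021.

[24] A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.

# Supplemental Material

## A. Proof of Theorem 1

**Lemma 6.** *For all $f,f'\in\mathbb R^{\mathcal V}$,*
$$\mu\sum_p(f_p-f'_p)_+\le\sum_{p:\,f_p>f'_p}(Af-Af')_p .\tag{4}$$
*In particular, if at every node either $f_p\le f'_p$ or $(Af)_p\le(Af')_p$, then $f\le f'$.*

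*Proof.* Let $\mathcal P=\{p:f_p>f'_p\}$ and $f''=\min(f,f')$. Outside $\mathcal P$ we have $f''_p=f_p$, so (M) gives $(Df)_p\le(Df'')_p$. By (C), it follows that $\sum_{\mathcal P}Df\ge\sum_{\mathcal P}Df''$. On $\mathcal P$ we have $f''_p=f'_p$, so (M) gives $(Df'')_p\ge(Df')_p$. Hence $\sum_{\mathcal P}(Df-Df')\ge0$, which is (4). ∎

We call the last assertion of the lemma *comparison*.

**Existence and uniqueness.** Fix the values on $\mathcal S$, and consider the continuous map $\Psi$ from the remaining values to $(Af)|_{\mathcal V\setminus\mathcal S}$. Applying (4) in both directions gives $\|\Psi(x)-\Psi(x')\|_1\ge\mu\|x-x'\|_1$. So $\Psi$ is injective and has closed image. The image is open by invariance of domain. Hence $\Psi$ is a bijection.

**Pruning.** Suppose $p\in\mathcal T$ has negative current. Then $f_{\mathcal T}$ and $f_{\mathcal T\setminus\{p\}}$ agree on $\mathcal T\setminus\{p\}$, and elsewhere $Af_{\mathcal T}\le0=Af_{\mathcal T\setminus\{p\}}$. By comparison, deleting $p$ can only raise the solution. Therefore $\bar f_{\mathcal S}:=f_{P(\mathcal S)}$ satisfies $\bar f_{\mathcal S}\ge f_{\mathcal S}$, and it belongs to
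$$\mathcal K(\mathcal S)=\{f:\ Af\ge0,\ \ f_p\ge s_p\text{ for }p\in\mathcal S\}.$$

Moreover, $(A\bar f_{\mathcal S})_p>0$ is possible only if $p\in\mathcal S$ and $(\bar f_{\mathcal S})_p=s_p$. Comparison now shows that $\bar f_{\mathcal S}$ is the least element of $\mathcal K(\mathcal S)$. So it does not depend on the order of pruning. Since $\mathcal K(\mathcal T)\subseteq\mathcal K(\mathcal S)$ for $\mathcal S\subseteq\mathcal T$, we also have $\bar f_{\mathcal S}\le\bar f_{\mathcal T}$. This proves (a).

By (C), $\sum_p(Af)_p=\mu\sum_pf_p-\lambda\sum_pg_p$. Subtracting this identity for $f_\emptyset$ from the identity for $\bar f_{\mathcal S}$ gives (b).

For (c), all the currents are nonnegative, so we may assume $y_p(\mathcal T)>0$. Then $s_p\le(\bar f_{\mathcal S})_p\le(\bar f_{\mathcal T})_p=s_p$. The two maps are ordered and agree at $p$, so (M) gives $y_p(\mathcal S)\ge y_p(\mathcal T)$. ∎

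## B. Proofs of Theorem 2 and Corollary 3

We use the multiplicative weights theorem [2]. Suppose there are at most $N+1$ actions, the payoffs lie in $[-B,B]$, and $\eta\le1/2$. Then, for every payoff sequence and every action $p$, the updates of Algorithm 1 satisfy
$$\sum_t\langle\pi^t,v^t\rangle\ge\sum_t\bigl(v^t_p-\eta|v_p^t|\bigr)-\frac{B\ln(N+1)}{\eta}.\tag{5}$$

*Proof of Theorem 2.* Each round needs at most $N+1$ prunings, and every set considered for output has size at most $n$. By Theorem 1(c), bids are nonnegative and nonincreasing in $\mathcal S$. Step 2 therefore puts all payoffs in $[-B,B]$.

**Bids bound the comparison set.** For every $\mathcal S$, Theorem 1 gives
$$G(\mathcal O)\le I(\mathcal S\cup\mathcal O)=\sum_{p\in\mathcal S\cup\mathcal O}y_p(\mathcal S\cup\mathcal O)\le I(\mathcal S)+\sum_{p\in\mathcal O}b_p(\mathcal S).\tag{6}$$
If $B=0$, this forces $G(\mathcal O)=0$, and (3) holds. Since the output has $\hat G\ge0$, (3) also holds if $\alpha w(\mathcal O)>G(\mathcal O)$. Assume from now on that neither case occurs, and put $\theta=1+\alpha$.

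**The sampled set collects its bids.** Condition on $\pi^t$, and let $p_1,\dots,p_n$ be the draws. Give the blank bid 0 and penalty 0. Let $\mathcal S^{-l}$ be the set of candidates among the draws other than the $l$-th. This set is contained in $\mathcal S_t$ and is independent of $p_l$. Hence
$$n\,\mathbb E\langle\pi^t,b(\mathcal S_t)\rangle\le\sum_l\mathbb E\langle\pi^t,b(\mathcal S^{-l})\rangle=\mathbb E\sum_lb_{p_l}(\mathcal S^{-l})\le\mathbb E\,I(\mathcal S_t).$$
For the last step, $b_{p_l}(\mathcal S^{-l})$ equals $y_{p_l}(\mathcal S_t)$ if $p_l$ is a candidate drawn exactly once, and is zero otherwise.

We also have $\mathbb E\,w(\mathcal S_t)\le n\langle\pi^t,w\rangle$. Let a bar denote the expectation of the average over $t$. Then
$$\bar I-\theta\bar w\ge n\,\overline{\langle\pi,v\rangle},\tag{7}$$
where $I$, $w$ and the bids are evaluated at $\mathcal S_t$.

**The regret bound.** By (5) and the choice of $T$,
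$$\overline{\langle\pi,v\rangle}\ge(1-\eta)\bar b_p-(1+\eta)\theta w_p-\eta B/n\tag{8}$$
for every action $p$. If $p$ was excluded in step 2, then $\bar b_p<\theta w_p$, and (8) follows from its version for the blank.

Add the inequalities (8), with weight $\alpha$ for each $p\in\mathcal O$ and weight $n-\alpha|\mathcal O|\ge0$ for the blank. Using (6) and (7), we get
$$\bar I-\theta\bar w\ge\alpha(1-\eta)\bigl(G(\mathcal O)-\bar I\bigr)-\alpha(1+\eta)\theta\,w(\mathcal O)-\eta B .$$
Since $\bar I\ge0$ and $1+\alpha(1-\eta)\le\theta$, this implies
$$\bar I-\bar w\ge\frac\alpha\theta G(\mathcal O)-\alpha w(\mathcal O)-\eta\bigl(G(\mathcal O)+\alpha w(\mathcal O)+B\bigr).$$
The error term is at most $\varepsilon(G(\mathcal O)+B)$. Finally, $\hat G(P(\mathcal S_t))\ge I(\mathcal S_t)-w(\mathcal S_t)$, and the best round is at least as good as the average. ∎

*Proof of Corollary 3.* For (a), take $w=0$ and $\alpha=n/k$, and note that $B\le\max_{|\mathcal O|\le k}G(\mathcal O)$.

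For (b), decrease $\varepsilon$ so that $1/\varepsilon$ is an integer. Run the algorithm for each $\alpha$ with $\alpha/(1+\alpha)\in\{\varepsilon,2\varepsilon,\dots,1-\varepsilon\}$, using $n=\lceil\alpha N\rceil$, and keep the best output. The empty set satisfies (3) for $\alpha=0$.

Write $G=G(\mathcal O)$ and $w=w(\mathcal O)$. If $w=0$, the last run suffices. Otherwise $\frac{\alpha}{1+\alpha}G-\alpha w$ equals $(\sqrt G-\sqrt w)^2$ at $\alpha=\sqrt{G/w}-1$. Rounding $\alpha/(1+\alpha)$ down to a multiple of $\varepsilon$ loses at most $\varepsilon G$. ∎

## C. Proofs of Theorem 4 and Corollary 5

Fix an integer $m\ge5$ with $7/(m-2)\le\varepsilon$, and put
$$Q=m^2,\qquad t=m^{10},\qquad\delta=m^{-14}.$$

### C.1. Concentrated and Evenly Spread Loads

A Label Cover instance consists of a biregular bipartite graph on $(\mathcal W,\mathcal U)$, alphabets $\Sigma$ and $\Gamma$, and a map $\sigma_{vu}:\Sigma\to\Gamma$ on each edge. A labeling $\ell$ satisfies the edge $vu$ if $\sigma_{vu}(\ell(v))=\ell(u)$. For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish the following cases [3, 22, 10]:

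- YES: some labeling satisfies every edge.
- NO: no labeling satisfies more than a fraction $\delta$ of the edges.

Form a new instance whose left vertices are the $k=|\mathcal W|^t$ tuples $\mathbf v\in\mathcal W^t$, with labels $\boldsymbol\ell\in\Sigma^t$. For each position $i$ and each original edge $v_iu$, add an edge $e$ from $\mathbf v$ to $u$ with $\sigma_e(\boldsymbol\ell)=\sigma_{v_iu}(\ell_i)$. This multigraph is biregular. Let $\Delta$ be its right degree.

The YES case is clearly preserved. The NO case is preserved too: once the right labels are fixed, position $i$ of a tuple does no better than the best single label for $v_i$.

The **candidates** are the pairs $(\mathbf v,\boldsymbol\ell)$. A **cell** is a pair $(u,x)$ with $u\in\mathcal U$ and $x\in\{1,\dots,Q\}^\Gamma$. Let $N_0$ be the number of cells. Cell $(u,x)$ has one **gate** $(e,x)$ for each edge $e$ at $u$. If $e$ starts at $\mathbf v$, this gate is *attached* to the candidates $(\mathbf v,\boldsymbol\ell)$ with $x_{\sigma_e(\boldsymbol\ell)}=1$.

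Given a seed set $\mathcal S$, call a gate *active* if it is attached to a seed. Define the load of a cell by
$$X(u,x)=\frac Q\Delta\cdot\#\{\text{active gates of }(u,x)\}.$$

**Lemma 7.** *In the YES case, there are $k$ seeds for which exactly $N_0/Q$ cells have all their gates active, and no other gate is active. In the NO case, every $\mathcal S$ with $\beta=|\mathcal S|/k\le m$ satisfies*
$$\mathbb E_{u,x}\,(X-\beta)_+\le3/m ,$$
*where the cell is uniformly random.*

*Proof.* In the YES case, select each tuple with its label from a satisfying labeling. A gate of $(u,x)$ is then active exactly when $x_{\ell(u)}=1$.

In the NO case, $\mathcal S$ gives each tuple a list of labels, of average length $\beta$. Empty all lists longer than $Q^2$. Let $a(\mathbf v)$ be the new list length, and let $X'\le X$ be the new load. At most a fraction $\beta/Q^2$ of the tuples is affected, so by regularity
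$$\mathbb E(X-X')\le\beta/Q\le1/m .\tag{9}$$

Let $\bar a(u)$ be the average of $a(\mathbf v)$ over the edges at $u$. A union bound gives $\mathbb E_xX'(u,x)\le\bar a(u)$.

For a uniformly random tuple, put $a_i(v)=\mathbb E[a\mid v_i=v]$. The variables $a_i(v_i)-\mathbb Ea$ are projections of $a$ onto mutually orthogonal subspaces. Hence $\sum_i\operatorname{Var}a_i\le\operatorname{Var}a\le Q^4$. Also, $\bar a(u)$ is the average of $a_i(v)$ over all positions $i$ and all original neighbors $v$ of $u$. Jensen's inequality and regularity give $\mathbb E_u(\bar a(u)-\mathbb Ea)^2\le Q^4/t$. Thus
$$\mathbb E_u|\bar a(u)-\mathbb Ea|\le Q^2/\sqrt t=1/m .\tag{10}$$

Next choose $u$ uniformly, and choose two independent edges $e,e'$ at $u$. Let $\gamma$ be the probability that the images of their lists under $\sigma_e$ and $\sigma_{e'}$ intersect. Label each tuple by a random member of its list. Label each $u$ by choosing a random incident edge and projecting a random member of that edge's list. Use arbitrary labels when a list is empty. This labeling satisfies at least a fraction $\gamma/Q^4$ of the edges in expectation, so $\gamma\le Q^4\delta$.

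When the two images are disjoint, the activities of the gates $(e,x)$ and $(e',x)$ depend on disjoint coordinates of $x$, and so are independent. Therefore $\mathbb E_u\operatorname{Var}_xX'\le Q^2\gamma$, and
$$\mathbb E\,|X'-\mathbb E_xX'|\le Q^3\sqrt\delta=1/m .\tag{11}$$

Since $\mathbb Ea\le\beta$, we have
$$(X-\beta)_+\le(X-X')+|X'-\mathbb E_xX'|+|\bar a(u)-\mathbb Ea| .$$
Adding (9), (10) and (11) proves the lemma. ∎

### C.2. The Network

For an integer $d\ge1$, a *link* with threshold $d$ and capacity $\kappa$ is a path of $2d$ edges with law $\varphi_*$. One edge has conductance $\kappa$, and the others have conductance $(2d-1)\kappa$.

If the end values differ by $\xi\ge0$, the interior values can be chosen between them so that every edge carries the same flux
$$\kappa\min\{1,(\xi-d)_+\}.\tag{12}$$
For $\xi\le d$, divide the drop equally. For $\xi=d+\rho$ with $0<\rho\le1$, put a drop of $(1+\rho)/2$ on the edge of conductance $\kappa$, and a drop of $\frac12+\frac{\rho}{2(2d-1)}$ on each other edge. Put any further drop on the edge of conductance $\kappa$.

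Besides the candidates and gates, create $m$ **junctions** in each cell, of grades $1,\dots,m$, and $m$ **pools** shared by all cells. Put
$$h=17m,\qquad s=2h,\qquad c=M/N_0 ,$$
where $M$ is specified below. Add the following links.

| Link | Threshold | Capacity |
|---|---|---|
| Candidate to each attached gate | $h$ | $mQc/\Delta$ |
| Gate to the grade-$i$ junction of its cell | $h-6i-5$ | $Qc/\Delta$ |
| Grade-$i$ junction to pool $i$ | $6i$ | $Qc$ |
| Grade-$i$ junction to pool $j<i$ | $6j$ | $c$ |

Let $N_1$ be the number of nodes so far, including the interiors of the links. It does not depend on $M$. Set $M=sN_1$, and join each pool to $M$ new **leaves** by single edges of conductance 1. Finally put $\Lambda=(m-2)M$. The construction has polynomial size.

We have $f_\emptyset=0$, so $G=L$. Comparison with constants gives $0\le f_{\mathcal S}\le s$. Each leaf has value at most 1, because $|\varphi_*|\le1$. Hence
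$$G(\mathcal S)\le mM+sN_1=(m+1)M\le2\Lambda .\tag{13}$$

We bound $G$ using test functions $f$ that take values in $[0,s]$ and equal $s$ on $\mathcal S$. For such $f$, Lemma 6 gives
$$\sum_pf_p-\sum_{p\notin\mathcal S}\bigl((Af)_p\bigr)_+\ \le\ G(\mathcal S)\ \le\ \sum_pf_p+\sum_{p\notin\mathcal S}\bigl(-(Af)_p\bigr)_+ .\tag{14}$$
Here $(Af)_p$ is the outflow from $p$, minus the inflow, plus $f_p$. We specify $f$ on the named nodes and extend it along the links as in (12). At interior nodes of links, inflow then equals outflow.

### C.3. The YES Case

Take the $k$ seeds from Lemma 7, and call a cell *active* if its gates are. Define $f$ as follows.

| Node | Value |
|---|---|
| Seed | $2h$ |
| Active gate | $h-1$ |
| Grade-$i$ junction of an active cell | $6i+3$ |
| Pool | $2$ |
| Leaf | $1$ |
| Any other named node | $0$ |

We check the named nodes outside $\mathcal S$.

- A node of value 0 has no outflow.
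- An active gate receives $mQc/\Delta$ from its seed, and sends $Qc/\Delta$ to each of its $m$ junctions. It sends nothing to unselected candidates, because the drop is less than $h$.
- A junction of an active cell receives $Qc$ and sends at most $Qc+mc$.
- Pool $i$ receives at least $(N_0/Q)\,Qc=M$ from the grade-$i$ junctions, and sends $M$ to its leaves. It sends nothing to junctions, because its value is below every threshold.
- A leaf receives 1 and has value 1, so $Af=0$ there.

Apart from the leaves, outflow exceeds inflow only at the $mN_0/Q$ junctions of active cells. Their total excess is at most $(mN_0/Q)\,mc=M$. The terms $f_p$ at nodes other than leaves add at most $sN_1=M$. The leaves alone give $\sum_pf_p\ge mM$. The left side of (14) therefore yields $G(\mathcal S)\ge(m-2)M=\Lambda$.

### C.4. The NO Case

Let $\mathcal S$ be nonempty, and put $\beta=|\mathcal S|/k$ and $a=\beta/(1+\beta)$. We claim that
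$$G(\mathcal S)\le(ma+5)M .\tag{15}$$
If $\beta>m-1$, then $ma>m-1$, and (15) follows from (13). Otherwise put
$$r=\lceil ma\rceil\in\{1,\dots,m-1\},\qquad\rho=\beta/r .$$
From $r\ge m\beta/(1+\beta)$ we get
$$\rho\le(1+\beta)/m\le1,\qquad(m-r)\rho\le1 .$$
Define $f$ as follows, with the same junction values in every cell.

| Node | Value |
|---|---|
| Seed | $2h$ |
| Active gate | $h$ |
| Junction of grade $i\le r$ | $6r+5$ |
| Junction of grade $i>r$ | $6r+5+\rho$ |
| Pool $j\le r$ | $6(r-j)+5$ |
| Leaf of a pool $j\le r$ | $1$ |
| Any other named node | $0$ |

The following links carry no flux, because their drops do not exceed their thresholds.

- Between candidates and gates, the drop is at most $h$.
- From a junction to an inactive gate, the drop is at most $6m\le h-6m-5$.
- From an active gate to a junction of grade $i\le r$, the drop is $h-6r-5\le h-6i-5$.
- From a junction of grade $i\le r$ to a pool $j\le i$, the drop is exactly $6j$.
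- From a junction to a pool $j>r$, the drop is at most $6r+6\le6j$.

Now consider the remaining fluxes. Active gates have only outflow. A junction of grade $i>r$ in cell $(u,x)$ receives at most $cX(u,x)$. It sends $\rho c$ to each pool $j\le r$, which is $\beta c$ in total. Each pool $j\le r$ receives $(m-r)N_0\rho c\le M$, and sends exactly $M$ to its leaves. Those leaves satisfy $Af=0$. The other pools and their leaves carry no flux.

Thus $Af$ can be negative only at junctions of grade $i>r$, where $-Af\le c(X-\beta)_+$. By the right side of (14) and Lemma 7,
$$G(\mathcal S)\le rM+sN_1+mN_0c\cdot\frac3m=(r+4)M .$$
This proves (15). Dividing by $\Lambda$ gives
$$\frac{G(\mathcal S)}{\Lambda}\le a+\frac{7}{m-2}\le\frac{|\mathcal S|}{k+|\mathcal S|}+\varepsilon ,$$
which completes the proof of Theorem 4. ∎

### C.5. Proof of Corollary 5

Let $H\ge0$ be the supremum in the statement, and apply Theorem 4 with error $\varepsilon/3$. In the NO case, every set of $\beta k\le\alpha k$ seeds satisfies
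$$\hat G\le\Bigl(\frac\beta{1+\beta}-\tau\beta+\frac\varepsilon3\Bigr)\Lambda\le\Bigl(H+\frac\varepsilon3\Bigr)\Lambda .$$

Fix a rational $H'$ strictly between $H+\varepsilon/3$ and $H+\varepsilon/2$. In the YES case, the supposed algorithm has $\mathbb E\hat G\ge(H+\varepsilon)\Lambda$, and always $\hat G\le2\Lambda$. It therefore returns a feasible set with $\hat G>H'\Lambda$ with probability at least $\varepsilon/4$.

This event is impossible in the NO case, and it can be checked in polynomial time by convex quadratic programming [14]. Repeating the algorithm a constant number of times decides an NP-hard problem with one-sided error. Hence NP = RP. ∎
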